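\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bbT}{\mathbb{T}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\dO}{\partial_\Omega}
\newcommand{\id}{\mathrm{id}}

\begin{document}
\title{Infinitely Many Attractors in\\ Quasiperiodically Forced Scalar Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper is concerned with the number of attractors of the quasiperiodically forced scalar system $dm/dt=g(m)+p(\Omega t)$.
The theorem of Susuki and Mezi\'c that locates basins of attraction by time-averages takes this number to be finite.
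For real-analytic dissipative $g$, we determine exactly when finiteness is automatic.
If some nontrivial linear combination of $g'$ and $g''$, or of $g'$ and $g'''$, does not change sign, then the number of ergodic measures has a bound that depends only on $g$.
In every other case, and for every choice of two or more rationally independent frequencies, we construct a $C^\infty$ forcing with infinitely many exponentially attracting invariant tori.
The forcing can be taken real-analytic if two of the frequencies form an exponentially Liouville pair.
The construction applies to $g(m)=m^3-m^5$, for which every periodic forcing gives finitely many attractors, and to an overdamped model of a salient-pole generator.
\end{abstract}

\section{Introduction}

Time-averages of observables have been used since \cite{MW} to partition a state space into invariant sets.
Susuki and Mezi\'c \cite{SM} carried this method over to quasiperiodically forced flows, including dissipative ones.
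Their theorem on basins of attraction \cite[Theorem~8]{SM} gives piecewise constant time-averages, and its first hypothesis is that the number of attractors is finite.
They illustrate it with the system
\begin{equation}
\frac{dm}{dt}=g(m)+p(\theta),\qquad \frac{d\theta}{dt}=\Omega,\qquad (m,\theta)\in\bbR\times\bbT^N,
\label{eq:sys}
\end{equation}
for a linear $g$, where there is one attractor \cite[Section~6.2]{SM}.
One might hope to drop the hypothesis at least for \eqref{eq:sys} with any analytic dissipative $g$.
The flow preserves order, and for $N=1$ finiteness does hold, because the Poincar\'e map is analytic.

For $N\geq2$, finiteness is known under sign conditions.
Convex scalar equations were treated in \cite{AO}, forced interval maps with negative Schwarzian derivative in \cite{Jager}, and equations with concave derivative in \cite{DNO}; the strict forms of these conditions allow at most three invariant graphs.
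In the other direction, Lins Neto \cite{LN} found polynomial equations with time-dependent coefficients that have any prescribed finite number of periodic solutions.
Malta, Saldanha, and Tomei \cite{MST} studied a fixed $g$ with additive periodic forcing, and numerically found six periodic solutions for a quartic.
Infinitely many attractors are known to arise from homoclinic tangencies \cite{Newhouse} and in skew products over chaotic bases \cite{AC}.
The work closest to ours is that of Asaoka, Shinohara, and Turaev \cite{AST}.
Under conditions on the signs of the second and Schwarzian derivatives, they obtain arbitrarily fast growth of the number of attracting periodic points in locally generic semigroups of interval maps.
There the maps can be perturbed locally and composed in any order.
In \eqref{eq:sys}, both the nonlinearity and the rotation of the base are fixed.

Our purpose is to find the exact range of $g$ for which the finiteness hypothesis holds automatically.
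We call $g$ \emph{flexible} if every nontrivial linear combination of $g'$ and $g''$, and of $g'$ and $g'''$, takes both signs.
First, for analytic dissipative $g$ that is not flexible, we bound the number of ergodic measures independently of $p$, $N$, and $\Omega$ (Theorem~\ref{thm:finite}).
This is a modest extension of \cite{Jager,DNO}.
Next, for every flexible $g$ and every rationally independent $\Omega$ with $N\geq2$, we construct a $C^\infty$ forcing with infinitely many attracting tori (Theorem~\ref{thm:main}).
This is the main result.
To our knowledge, no such example with an analytic scalar nonlinearity was known for any frequency vector.

Several ideas come from earlier work.
The cancellation of Taylor coefficients by composition, with sign obstructions only up to order three, appears in \cite{AST}, and our controllability lemma is an instance of Lawson's theory of semigroups in solvable Lie groups \cite{Lawson}.
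For Liouville frequencies we use successive conjugations in the manner of Anosov and Katok \cite{AK}.
The harder case is that of Diophantine frequencies, where that argument fails.
There we use a contraction followed by an expansion to amplify a very small perturbation.
Such amplification is familiar from homoclinic tangencies \cite{GST} and quasiperiodic cocycles \cite{Young,WY}.
We make it reproduce itself: each stage of the construction builds the amplifier for the next one and leaves an attractor behind.

Section~\ref{sec:setup} fixes the notation, and Section~\ref{sec:finite} proves the upper bound.
Section~\ref{sec:control} shows how to prescribe the Taylor coefficients of a return map.
The attractors are constructed in Section~\ref{sec:infinite}.
Examples and conclusions follow in Sections~\ref{sec:examples} and \ref{sec:concl}, and three proofs are placed in the appendices.

\section{Set-Up and Definitions}
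\label{sec:setup}

\subsection{Quasiperiodically Forced Scalar Systems}

Let $\bbT=\bbR/2\pi\bbZ$ and $\dO=\Omega\cdot\nabla_\theta$.
The entries of $\Omega$ are always rationally independent, $g:\bbR\to\bbR$ is always smooth, and smooth means $C^\infty$.
We call $g$ \emph{dissipative} if $g'<0$ outside a compact interval and $g(m)\to\mp\infty$ as $m\to\pm\infty$.
The vector $\Omega$ is \emph{Diophantine} if $|k\cdot\Omega|\geq c|k|^{-A}$ for some $c,A>0$ and all integer vectors $k\neq0$, and \emph{Liouville} otherwise.
It is \emph{exponentially Liouville} if $|k\cdot\Omega|\leq e^{-\beta|k|}$ for some $\beta>0$ and infinitely many $k$.

\begin{definition}
An \emph{attracting torus} of \eqref{eq:sys} is the graph of a smooth function $\Gamma:\bbT^N\to\bbR$ with $\dO\Gamma=g(\Gamma)+p$ and $\int g'(\Gamma)\,d\theta<0$, where $d\theta$ is the Haar probability measure.
\end{definition}

By unique ergodicity of the base, such a torus attracts a neighborhood of itself exponentially.

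For a primitive $k\in\bbZ^2$ with $k\cdot\Omega>0$, the circle $\Sigma=\{\theta\in\bbT^2:k\cdot\theta\in2\pi\bbZ\}$ is a global \emph{section} with constant return time $T=2\pi/(k\cdot\Omega)$.
Each point of $\bbT^2$ is uniquely $\vartheta+t\Omega$ with $\vartheta\in\Sigma$ and $0\leq t<T$.
By Dirichlet's theorem, for every $Q\geq1$ there is a section with $T\geq Q$ and $|k|\leq CQ$, where $C$ depends only on $\Omega$.

The next lemma is the standard invariant section theorem for a fiber contraction; the section is smooth because the base map is an isometry \cite{HPS,Stark}.

\begin{lemma}
\label{lem:strip}
Let $p$ be smooth, let $I$ be a compact interval, and let $m=h(\vartheta,y)$ be smooth on $\Sigma\times I$ with $\partial_yh>0$.
Suppose that, in the coordinate $y$, all return maps over $\Sigma$ send $I$ into its interior and have derivative less than $1$ on $I$.
Then an attracting torus crosses $\Sigma$ inside this strip.
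The hypothesis persists, and the torus moves continuously, under smooth changes of $p$ that are small in $C^0$.
\end{lemma}

\subsection{Flexible Nonlinearities}

\begin{definition}
The function $g$ is \emph{flexible} on an open interval $U$ if, for $i=2$ and for $i=3$, every nontrivial linear combination of $g'$ and $g^{(i)}$ takes both positive and negative values on $U$.
When $U$ is not mentioned, it is $\bbR$.
\end{definition}

Equivalently, for $i=2,3$ the vectors $(g'(a),g^{(i)}(a))$, $a\in U$, generate $\bbR^2$ as a convex cone.
A sufficient condition, which we call the \emph{zero test}, is that each of $g''$ and $g'''$ takes both signs on the zero set of $g'$ in $U$.

\subsection{Jets along a Prescribed Solution}

Let $\cJ$ be the group of $5$-jets $v\mapsto c_1v+\dots+c_5v^5$ with $c_1>0$, under composition, and let $\cN$ be the nilpotent subgroup $\{c_1=1\}$.
The Lie algebra has the basis $e_i=v^i\partial_v$, $1\leq i\leq5$, and $\exp(tX)$ is the jet of the time-$t$ map of $X$.
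Write $D_\rho(v)=\rho v$.
We use two elementary facts.
The jet $D_\rho BD_\rho^{-1}$ has coefficients $\rho^{1-i}c_i$, so it tends to the linear part of $B$ as $\rho\to\infty$.
Also, if $X$ has linear coefficient $x_1\neq0$, then $\exp(tX)=KD_{e^{x_1t}}K^{-1}$ for some $K\in\cN$ and all $t$.

Any smooth path $a(t)$ is a solution for the forcing $\dot a-g(a)$, and the deviation $v=m-a$ then obeys
\begin{equation}
\dot v=V_{a(t)}(v),\qquad V_a(v):=g(a+v)-g(a).
\label{eq:dev}
\end{equation}
For a smooth or piecewise constant path on $[0,\ell]$, let $\Pi[a]\in\cJ$ be the jet of the time-$\ell$ map of \eqref{eq:dev}.
In the same way, any smooth $\gamma:\bbT^N\to\bbR$ is an invariant graph for the forcing $\dO\gamma-g(\gamma)$.
We will construct graphs and read off the forcing.

\section{Finiteness for Non-Flexible Nonlinearities}
\label{sec:finite}

\begin{theorem}
\label{thm:finite}
Let $g$ be real-analytic, dissipative, and not flexible.
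There is $n(g)<\infty$ such that, for all $N\geq1$, all rationally independent $\Omega$, and all continuous $p$, the system \eqref{eq:sys} has at most $n(g)$ ergodic invariant probability measures.
In particular, it has at most $n(g)$ pairwise disjoint nonempty compact invariant sets.
\end{theorem}

\begin{proof}
The bounded complete trajectories form a compact set that carries all invariant probability measures.
Let $\mu$ be ergodic, with conditional measures $\mu_\theta$.
Since the flow preserves order, $\mu_\theta((-\infty,m])$ is an invariant function.
It is therefore constant $\mu$-a.e., which forces $\mu_\theta$ to be a point mass.
Thus ergodic measures correspond to measurable invariant graphs, and any two of these are strictly ordered a.e.\ by ergodicity of the base.
We use the fact that a measurable function $u$ cannot satisfy $u(\theta+\Omega)>u(\theta)$ a.e., as one sees by integrating $\arctan u$.

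If $g'\leq0$, the distance between two graphs would decrease strictly, so $n(g)=1$.
Otherwise $g'$ takes the signs $-,+,-$ in this order.
Then no function $e^{\kappa m}g'(m)$ is monotone, and so every $g''+\kappa g'$ takes both signs.
Since $g$ is not flexible, $h=g'''+\kappa g'$ does not change sign for some $\kappa\in\bbR$.
A nonzero solution of $u''+\kappa u=0$ either has at most one zero or oscillates periodically, so $g'$ is not such a solution.
Hence $h\not\equiv0$, and its zeros are isolated.

Put $\ell=\infty$ if $\kappa\leq0$, and $\ell=2\pi/\sqrt\kappa$ if $\kappa>0$.
In the second case, integration by parts gives
\[
g(m+\ell)-g(m)=\frac1\kappa\int_0^\ell(1-\cos\sqrt\kappa\,u)\,h(m+u)\,du ,
\]
which has a fixed strict sign.
So the distance between two solutions can cross the value $\ell$ in only one direction.
By ergodicity, four graphs $m_1<m_2<m_3<m_4$ therefore satisfy either $m_4-m_1\geq\ell$ a.e., or $m_4-m_1<\ell$ along a.e.\ trajectory.

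We exclude the latter.
Let $S''+\kappa S/4=0$, $S(0)=0$, $S'(0)=1$, and put
\[
R=\frac{S(m_4-m_1)\,S(m_3-m_2)}{S(m_2-m_1)\,S(m_4-m_3)}.
\]
The function $\zeta=S/S'$ is increasing on $(-\ell/2,\ell/2)$.
At a given instant, choose $m_*$ with all $|m_i-m_*|<\ell/2$, and use the coordinate $Z=\zeta(m-m_*)$.
Then $R$ is the ordinary cross-ratio of $Z_1,\dots,Z_4$.
The vector field becomes $\tilde g=\zeta'\cdot(g+p)$, and $\partial_Z^3\tilde g=h/\zeta'^2$.
In terms of divided differences,
\[
\frac{d}{dt}\log R=-(Z_4-Z_2)(Z_3-Z_1)\,\tilde g[Z_1,Z_2,Z_3,Z_4].
\]
The right-hand side has a fixed strict sign, which is impossible.

Thus $n(g)=3$ works if $\kappa\leq0$.
If $\kappa>0$, choose $d_0$ with $g(m+d)<g(m)$ for all $m$ and all $d\geq d_0$.
Two bounded complete trajectories over the same phase are at distance at most $d_0$, since otherwise their distance would be unbounded in the past.
Hence there are at most $3+3d_0/\ell$ graphs.
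\end{proof}

\section{Control of Jets}
\label{sec:control}

In this section $g$ is flexible on $U$.
Fix $a_\pm\in U$ with $\pm g'(a_\pm)>0$, and let $K_\pm\in\cN$ linearize $V_{a_\pm}$.

\begin{lemma}
\label{lem:family}
Let $B\in\cJ$.
There are a smooth path $a:[0,\ell]\to U$, equal to $a_+$ near $0$ and to $a_-$ near $\ell$, and functions $b_1,\dots,b_5\in C_c^\infty(0,\ell)$, such that $\lambda\mapsto\Pi[a+\sum\lambda_ib_i]$ is a local diffeomorphism from $(\bbR^5,0)$ to $(\cJ,B)$.
\end{lemma}

\begin{proof}
The proof is given in Appendix~\ref{app:family}.
\end{proof}

We now close this path into a long loop, along which nearby solutions first separate and then come together again.
Put $P_*(v)=v-v^5/100$.

\begin{lemma}
\label{lem:loop}
There are constants $c,C>0$, a closed ball $\cB\subset\bbR^5$ centered at $0$, and a smooth embedding $P_\infty:\cB\to\cJ$ with $P_\infty(0)=P_*$, for which the following holds.
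For each large $L$ there are $\rho\geq e^{cL}$ and paths $a_L(\tau,\lambda)\in U$, $0\leq\tau\leq L$, affine in $\lambda\in\cB$, such that:
\begin{enumerate}
\item[(i)] $a_L=a_+$ for $\tau\in[0,1]\cup[L-1,L]$, and every $C^r$ norm of $a_L$ is bounded independently of $L$.
\item[(ii)] The function $W(\tau)=\rho^{-1}\exp\int_0^\tau g'(a_L(u,0))\,du$ satisfies $W(0)=W(L)=1/\rho$, $W\leq C$, and $\int_0^LW\leq C$.
The path depends on $\lambda$ only where $W\geq c$.
\item[(iii)] $D_\rho\,\Pi[a_L(\cdot,\lambda)]\,D_\rho^{-1}\to P_\infty(\lambda)$ in $C^1(\cB)$ as $L\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a smooth return path from $a_-$ to $a_+$ that is constant near its start and on its last unit of time.
Let $R$ be its jet and $R_1$ the linear part of $R$.
Lemma~\ref{lem:family} gives paths whose jets $B(\lambda)$ satisfy $B(0)=K_-R_1^{-1}P_*K_+^{-1}$.
Concatenate four pieces: a rest at $a_+$ of duration $\log\rho/g'(a_+)$, the path with jet $B(\lambda)$, a rest at $a_-$ of duration $\log\rho/|g'(a_-)|$, and the return path.
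Choose $\rho$ so that the total duration is $L$.
Then
\[
D_\rho\,\Pi[a_L]\,D_\rho^{-1}=(D_\rho RK_-D_\rho^{-1})\,K_-^{-1}B(\lambda)K_+\,(D_\rho K_+^{-1}D_\rho^{-1}),
\]
which tends to $P_\infty(\lambda):=R_1K_-^{-1}B(\lambda)K_+$.
At $\lambda=0$ the linear coefficient is exactly $1$, so $W(L)=W(0)$.
The function $W$ grows exponentially to $1$ on the first piece, is comparable to $1$ on the second, decays exponentially on the third, and is comparable to $1/\rho$ on the fourth.
This gives (ii), and (i) is clear.
\end{proof}

We will use the following consequence of the inverse function theorem.
A map that is sufficiently $C^1$-close to $P_\infty$ is injective on $\cB$, its derivative has a uniformly bounded inverse, and it maps the interior of $\cB$ onto a set containing a fixed neighborhood of $P_*$.

\section{Infinitely Many Attracting Tori}
\label{sec:infinite}

\begin{theorem}
\label{thm:main}
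Let $g$ be smooth and flexible, let $N\geq2$, and let $\Omega$ be rationally independent.
There is $p\in C^\infty(\bbT^N)$ for which \eqref{eq:sys} has attracting tori $\Gamma_1>\Gamma_2>\cdots$ that converge uniformly to a continuous invariant graph.
If $g$ is real-analytic and $(\Omega_1,\Omega_2)$ is exponentially Liouville, then $p$ can be chosen real-analytic.
\end{theorem}

The forcing will depend only on $(\theta_1,\theta_2)$, so we take $N=2$.
The proof occupies the next two subsections.

\subsection{Liouville Frequencies}

Choose a section $\Sigma$ with a large return time $T$.
After a change of basis of $\bbZ^2$ we have $\Sigma=\{\theta_1=0\}$, and the return map of the base is $\vartheta\mapsto\vartheta+\alpha$, where $\alpha=T\Omega_2$.
Since $\Omega$ is Liouville, there is a sequence of integers $q$ and numbers $\nu>0$ such that
\begin{equation}
q\alpha\equiv\nu\pmod{2\pi},\qquad \nu^{1/2}(1+|q|)^r\to0\quad\text{for every }r.
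\label{eq:liou}
\end{equation}
In the exponentially Liouville case we can also arrange $\nu^{1/2}e^{4\delta|q|}\to0$ for some $\delta>0$.

\paragraph{Realization of jets.}
Apply Lemma~\ref{lem:loop} with $L=T$, and recenter $\lambda$ at the point where the rescaled jet equals $P_*$.
We obtain a $T$-periodic path $a$, functions $b_i\in C_c^\infty(0,T)$, and a scale $d>0$ such that
$\lambda\mapsto D_d^{-1}\Pi[a+\sum\lambda_ib_i]D_d$ is a local diffeomorphism sending $0$ to $\exp(-e_5)$.
For a small function $\lambda:\Sigma\to\bbR^5$, the formula
\begin{equation}
\gamma(\vartheta+t\Omega)=a(t)+\sum_{n\in\bbZ}\sum_{i=1}^5\lambda_i(\vartheta+n\alpha)\,b_i(t-nT)
\label{eq:real}
\end{equation}
defines a function on $\bbT^2$.
Let $\mathcal F(\lambda):\Sigma\to\cJ$ give the return jets along $\gamma$ in the coordinate $(m-\gamma)/d$.
The operator $\mathcal F$ acts pointwise by the above diffeomorphism.
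So every smooth $F:\Sigma\to\cJ$ that is uniformly close to $\exp(-e_5)$ is realized by a graph $\gamma$ and a forcing $p=\dO\gamma-g(\gamma)$, which depend continuously on $F$ in $C^\infty$.

In the analytic case, let $\mathcal A$ be the Banach space of bounded holomorphic $2\pi$-periodic functions on $|\mathrm{Im}\,\vartheta|<\delta$ that are real on $\bbR$.
Then $\mathcal F$ is a local diffeomorphism of $\mathcal A^5$.
Replace $a$ and $b_i$ by their convolutions with a narrow Gaussian.
The change in $a$ is uniformly small, and the change in $b_i$ is small in the norm $\sum_n\sup_{0\leq t\leq T}|b(t-nT)|$.
The jets are obtained by integration over real $t\in[0,T]$, so $\mathcal F$ changes little in $C^1$ on a small ball of $\mathcal A^5$.
It therefore still has a continuous inverse near $\exp(-e_5)$.
Now \eqref{eq:real} is holomorphic in $(t,\vartheta)$, so $\gamma$ and $p$ are real-analytic.

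\paragraph{Induction.}
Below, convergence refers to $C^\infty$ or to $\mathcal A^5$, according to the case.
Suppose that
\begin{equation}
F(\vartheta)=H(\vartheta+\alpha)\exp(-e_5)H(\vartheta)^{-1},
\label{eq:conj}
\end{equation}
where the coefficients of $H:\Sigma\to\cN$ are trigonometric polynomials.
We start with $H=\id$.

First replace $\exp(-e_5)$ in \eqref{eq:conj} by $\exp(\epsilon e_4-e_5)$, and call the result $F_\epsilon$.
For the system realizing $F_\epsilon$, the return maps in the coordinate $m=\gamma(\vartheta)+d\,H(\vartheta)(y)$ are
$y+\epsilon y^4-y^5+O(y^6)$.
The remainder has derivative $O(y^5)$, and both bounds are uniform in $\vartheta$ and small $\epsilon$.
Hence, for small $\epsilon>0$, Lemma~\ref{lem:strip} applies on $[0.9\epsilon,1.1\epsilon]$.
It gives an attracting torus that lies strictly above $\gamma$ and within $O(\epsilon)$ of it.

Next we approximate $F_\epsilon$ by maps of the form \eqref{eq:conj}.
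Let $E_\nu(\phi)$ be the time-one jet, starting at phase $\phi$, of
\[
\dot v=\nu^{1/2}(v^2\cos\phi-2\epsilon v^3\sin\phi)+\epsilon v^4-v^5,\qquad\dot\phi=\nu .
\]
Its coefficients are trigonometric polynomials of degree at most $4$, and they differ from those of $\exp(\epsilon e_4-e_5)$ by $O(\nu^{1/2})$.
The substitution $1/v=1/y-\nu^{-1/2}\sin\phi$ gives, modulo $y^6$,
\[
\dot y=-2\epsilon\nu^{1/2}y^3\sin\phi+\epsilon y^4\cos2\phi+\bigl(2\epsilon\nu^{-1/2}\sin\phi\cos^2\phi-1\bigr)y^5 .
\]
The fields $e_3,e_4,e_5$ commute as $5$-jets, and the mean of the right-hand side is $-y^5$.
Integrating the oscillating terms, we find $E_\nu(\phi)=h(\phi+\nu)\exp(-e_5)h(\phi)^{-1}$, where $h:\bbT\to\cN$ has trigonometric polynomial coefficients.
Therefore
\[
H(\vartheta+\alpha)\,E_\nu(q\vartheta)\,H(\vartheta)^{-1}
\]
has the form \eqref{eq:conj}, with $H(\vartheta)h(q\vartheta)$ in place of $H$.
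It converges to $F_\epsilon$ along the sequence \eqref{eq:liou}.

Repeat these two steps.
At the $j$-th repetition, place the new torus below all earlier ones and within $1/j$ of $\gamma$.
By Lemma~\ref{lem:strip}, the existence and these positions of finitely many tori are open conditions on $F$.
Take all later changes so small that $F$ converges and that each of the conditions holds in the limit.
This proves Theorem~\ref{thm:main} for Liouville $\Omega$, including the analytic statement.

\subsection{Diophantine Frequencies}
\label{subsec:dioph}

The construction reproduces, at smaller and smaller scales, the polynomial
\[
G(y)=-y^2+y^4-y^5/100 .
\]
It has two properties.
First, $G'$ vanishes at $0$ and at points $y_\pm$ with $\pm y_\pm\in(1/2,1)$, where $G''(0)<0<G''(y_\pm)$ and $\pm G'''(y_\pm)>0$.
By the zero test, $G$ is flexible on $(-1,1)$.
Second, for $|Y|\leq1$ and $90\leq v\leq110$,
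\begin{equation}
G(Y+90)-G(Y)\geq1,\quad G(Y+110)-G(Y)\leq-1,\quad G'(Y+v)\leq-1 .
\label{eq:far}
\end{equation}
The first property will continue the induction, and the second will supply the attractors.

By Dirichlet's theorem and the Diophantine condition, there are sections $\Sigma_j$, with vectors $k_j$ and return times $T_j$, such that $T_1$ is as large as we wish and
\[
|k_j|\leq CT_j,\qquad T_j^{30}\leq T_{j+1}\leq T_j^{A_0}
\]
for a constant $A_0$.
Put $T_0=T_1$ and
\[
\eta_j=T_j^2/T_{j+1},\qquad s_j=\eta_j^{1/4}\leq T_j^{-7},\qquad P_j(v)=v+s_j^5G(v/s_j).
\]
Then $P_j=P_*+O(s_j)$ and $D_{s_j}^{-1}P_jD_{s_j}=\id+\eta_jG$.
The \emph{window} of $\Sigma_j$ is the set $\{\vartheta-t\Omega:\vartheta\in\Sigma_j,\ 0\leq t\leq1\}$.

\begin{definition}
A \emph{stage} of index $j$ is a pair of smooth functions $\gamma_j$ and $w_j>0$ on $\bbT^2$, with forcing $p_j=\dO\gamma_j-g(\gamma_j)$, such that:
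\begin{enumerate}
\item[(S1)] $\dO w_j=g'(\gamma_j)w_j$.
\item[(S2)] $|\gamma_j|+4w_j\leq C_1$ and $w_j\leq C_1s_j$.
\item[(S3)] $w_j\leq\exp(-c_0T_{j-1})$ on the window of $\Sigma_j$.
\item[(S4)] For the forcing $p_j$, every return map over $\Sigma_j$ has the $5$-jet $y+\eta_jG(y)$ at $y=0$, in the coordinate $m=\gamma_j+w_jy$.
\end{enumerate}
\end{definition}

Here $c_0$ is the smaller of the constants $c$ that Lemma~\ref{lem:loop} gives for $g$ and for $G$.
Condition (S3) is the amplifier: a change of the forcing on the window that is exponentially small still moves $y$ appreciably.

For the first stage, apply Lemma~\ref{lem:loop} to $g$ with $L=T_1$, and choose $\lambda$ with $D_\rho\Pi[a_L(\cdot,\lambda)]D_\rho^{-1}=P_1$.
At the point $\vartheta+t\Omega$, where $\vartheta\in\Sigma_1$ and $0\leq t\leq T_1$, put
\[
\gamma_1=a_L(t,\lambda),\qquad w_1=\frac{s_1}{\rho}\exp\int_0^tg'(a_L(u,\lambda))\,du .
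\]
Conditions (S1)--(S4) hold with a constant $C_1\geq1$ that depends only on $g$, and we fix this $C_1$.
From now on all constants are independent of $j$ and $T_1$, and $T_1$ is large compared with them.

\paragraph{Motion between two crossings.}
Let stage $j$ be given, and drop the index $j$ from $\gamma,w,T,s,\eta$.
For the forcing $p_j$, the coordinate $y$ obeys
\begin{equation}
\dot y=f(y,\theta):=\frac{g(\gamma+wy)-g(\gamma)}{w}-g'(\gamma)y=wy^2\int_0^1(1-u)g''(\gamma+uwy)\,du .
\label{eq:f}
\end{equation}
On $|y|\leq200$ we have $|f|+|f_y|\leq Cs$, and $|\partial_y^if|\leq C_is^{i-1}$ for $i\geq2$.
Let $\Phi^t_\vartheta$ be the flow of \eqref{eq:f} starting at $\vartheta\in\Sigma_j$, and put $F_\vartheta=\Phi_\vartheta^T$.
For $|y|\leq150$ and $0\leq t\leq T$, the variational equations give, by induction on $i$,
\[
|\Phi^t_\vartheta-y|+|\partial_y\Phi^t_\vartheta-1|\leq CsT,\qquad|\partial_y^i\Phi^t_\vartheta|\leq C_i(sT)^{i-1}\quad(i\geq2).
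\]
Since $(sT)^5=\eta sT^5\leq\eta T^{-2}$, condition (S4) and Taylor's formula yield
\begin{equation}
\|F_\vartheta-\id-\eta G\|_{C^6[-150,150]}\leq C\eta T^{-2}.
\label{eq:F}
\end{equation}

Fix a smooth $\chi:\bbR\to[0,1]$ that equals $0$ on $(-\infty,-3/4]$ and $1$ on $[-1/4,\infty)$.
Given $Y,Y^+\in[-1,1]$, we join $Y$ at one crossing of $\Sigma_j$ to $Y^+$ at the next by
\begin{equation}
z(t)=\Phi^t_\vartheta\bigl(Y+\chi(t-T)\Delta\bigr),\qquad\Delta=F_\vartheta^{-1}(Y^+)-Y,\qquad0\leq t\leq T .
\label{eq:join}
\end{equation}
This curve solves \eqref{eq:f} outside the window and near both ends, and $|\dot z-f(z,\theta)|\leq C|\Delta|$.
If $\gamma+wz$ is made a solution by changing the forcing, then the coordinate $v=y-z$ obeys
\begin{equation}
\dot v=f(z+v,\theta)-f(z,\theta).
\label{eq:v}
\end{equation}

\paragraph{The next stage.}
Apply Lemma~\ref{lem:loop} to $G$ on $(-1,1)$ with $L=T$, and extend $a_L$ by $a_+$ outside $[0,L]$.
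The slow time $\tau=\eta t/T$ runs through $[0,L]$ as $t$ runs through $[0,T_{j+1}]$.
Fix $\sigma\in\Sigma_{j+1}$ and $\lambda\in\cB$, and let $t_n=t_0+nT$ be the times at which $\sigma+t\Omega\in\Sigma_j$.
Join the values
\[
Y_n=a_L(\eta t_n/T,\lambda)
\]
by \eqref{eq:join}.
Near $t_n$, the resulting function $z(t;\sigma,\lambda)$ is the solution of \eqref{eq:f} through $Y_n$.
Since $t_n$ is locally affine in $\sigma$, the function $z$ is smooth in all its variables.
Also $\Delta=O(\eta)$ and $|z|\leq2$.

Let $\Xi(\sigma,\lambda)\in\cJ$ be the jet of the transition map of \eqref{eq:v} over $[0,T_{j+1}]$, and put
\[
\omega(t;\sigma,\lambda)=\exp\int_0^tf_y\bigl(z(u;\sigma,\lambda),\sigma+u\Omega\bigr)\,du .
\]

\begin{lemma}
\label{lem:compare}
The transition map $\Psi_n$ of \eqref{eq:v} over $[t_n,t_{n+1}]$ satisfies
\begin{equation}
\Psi_n(v)=v+\eta\bigl[G(Y_n+v)-G(Y_n)\bigr]+O(\eta T^{-2})\quad\text{in }C^5[-120,120].
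\label{eq:step}
\end{equation}
Moreover $\omega\leq C\rho$ on $[0,T_{j+1}]$ and, uniformly in $\sigma$,
\[
\bigl\|D_\rho\,\Xi(\sigma,\cdot)\,D_\rho^{-1}-D_\rho\,\Pi[a_L]\,D_\rho^{-1}\bigr\|_{C^1(\cB)}\leq C/T,
\]
where $\Pi$ is formed with $G$ in place of $g$.
\end{lemma}

\begin{proof}
The proof is given in Appendix~\ref{app:compare}.
\end{proof}

By Lemmas~\ref{lem:loop} and \ref{lem:compare}, the equation
\begin{equation}
D_\rho\,\Xi(\sigma,\lambda)\,D_\rho^{-1}=P_{j+1}
\label{eq:match}
\end{equation}
has exactly one solution $\lambda(\sigma)\in\cB$, and it is an interior point.
By uniqueness and the implicit function theorem, $\lambda(\cdot)$ is smooth on the whole circle $\Sigma_{j+1}$.

Substitute $\lambda=\lambda(\sigma)$, and regard $z$ and $\omega$ as functions of $\theta=\sigma+t\Omega$, $0\leq t<T_{j+1}$.
Within time $2T$ of $\Sigma_{j+1}$, on either side, $z$ is given by \eqref{eq:join} with $Y=Y^+=a_+$.
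Hence $z$ is smooth on $\bbT^2$.
By \eqref{eq:match}, $\omega=1$ at both $t=0$ and $t=T_{j+1}$.
Since $\dO\omega=f_y(z,\theta)\omega$, the function $\omega$ is also smooth on $\bbT^2$.
Define
\[
\gamma_{j+1}=\gamma_j+w_jz,\qquad w_{j+1}=\frac{s_{j+1}}{\rho}\,\omega\,w_j .
\]

This is a stage of index $j+1$.
Indeed, $f_y(z,\theta)=g'(\gamma_{j+1})-g'(\gamma_j)$ gives (S1).
We have $w_{j+1}\leq Cs_{j+1}w_j\leq s_{j+1}$ and
\begin{equation}
|\gamma_{j+1}-\gamma_j|\leq2w_j,\qquad w_{j+1}\leq w_j/2,
\label{eq:nest}
\end{equation}
which gives (S2).
On the window of $\Sigma_{j+1}$ we have $\omega\leq2$, so $w_{j+1}\leq1/\rho\leq\exp(-c_0T_j)$, which is (S3).
Finally, on $\Sigma_{j+1}$ the new coordinate is $\rho v/s_{j+1}$, so \eqref{eq:match} is (S4).

The change of the forcing is
\begin{equation}
p_{j+1}-p_j=w_j\bigl(\dO z-f(z,\theta)\bigr).
\label{eq:dp}
\end{equation}
It is supported in the window of $\Sigma_j$, and its modulus is at most $C\eta_jw_j$.

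\begin{lemma}
\label{lem:smooth}
The sequence $p_j$ converges in $C^\infty(\bbT^2)$.
\end{lemma}

\begin{proof}
The proof is given in Appendix~\ref{app:smooth}.
\end{proof}

\paragraph{The attractors.}
Let $p=\lim p_j$.
For this forcing, the coordinate $v$ defined by $m=\gamma_{j+1}+w_jv$ obeys \eqref{eq:v} with the additional term $(p-p_{j+1})/w_j$.
By \eqref{eq:nest} and \eqref{eq:dp}, this term is $O(\eta_{j+1})$.
It changes the return maps over $\Sigma_j$ by $O(T_j\eta_{j+1})$ in $C^1$, and
\[
T_j\eta_{j+1}\leq T_jT_{j+1}^{-28}\leq T_{j+1}^{-1}=\eta_jT_j^{-2}.
\]
So \eqref{eq:step} holds in $C^1[90,110]$ for the final forcing too.
By \eqref{eq:far}, Lemma~\ref{lem:strip} applies on $[90,110]$ and gives an attracting torus $\Gamma_j$.

Between two crossings of $\Sigma_j$, the coordinate $v$ changes by less than $1$.
By \eqref{eq:nest}, $\gamma_j$ converges uniformly to a continuous function $\gamma_\infty$ with $|\gamma_\infty-\gamma_{j+1}|\leq2w_j$, whose graph is invariant for $p$.
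Therefore
\[
87\,w_j\leq\Gamma_j-\gamma_\infty\leq113\,w_j .
\]
Since $w_{j+1}\leq w_j/2$, the tori decrease strictly and converge uniformly to $\gamma_\infty$.
This completes the proof of Theorem~\ref{thm:main}. \qed

\subsection{Consequences for Time-Averages}

On the open basin of $\Gamma_j$, the time-average of the observable $m$ equals $\int\Gamma_j\,d\theta$.
These numbers are distinct, which gives the first corollary.
The second combines Theorems~\ref{thm:finite} and \ref{thm:main}.

\begin{corollary}
For the forcing of Theorem~\ref{thm:main}, the time-average of $m$ takes infinitely many values on every slice $\bbR\times\{\theta_0\}$, each of them on a nonempty open interval.
\end{corollary}

\begin{corollary}
Let $g$ be real-analytic and dissipative, let $N\geq2$, and let $\Omega$ be rationally independent.
The following are equivalent:
\begin{enumerate}
\item[(a)] For every smooth $p$, the system \eqref{eq:sys} has finitely many attracting tori.
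\item[(b)] The number of ergodic measures of \eqref{eq:sys} is bounded uniformly over all continuous $p$.
\item[(c)] $g$ is not flexible.
\end{enumerate}
\end{corollary}

\section{Example Studies}
\label{sec:examples}

\subsection{Polynomial Nonlinearities}

A dissipative polynomial of degree less than five has degree one or three.
Its third derivative is constant, so Theorem~\ref{thm:finite} applies; this includes the linear example of \cite{SM}.

Both alternatives occur in degree five.
For $g=m-m^5$ we have $g'''\leq0$, and there are at most three ergodic measures.
For $g=m^3-m^5$, the derivative vanishes at $0$ and at $\pm\sqrt{3/5}$.
The values of $g''$ at the last two points have opposite signs, while $g'''(0)=6$ and $g'''(\pm\sqrt{3/5})=-30$.
The zero test applies.
Thus the equation
\[
\frac{dm}{dt}=m^3-m^5+p(t,\sqrt2\,t)
\]
has infinitely many attracting tori for some $p\in C^\infty(\bbT^2)$.
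With this nonlinearity, constant forcing gives at most two stable equilibria, and periodic forcing gives finitely many periodic solutions.

\subsection{Overdamped Model of a Salient-Pole Generator}

If inertia is neglected, the rotor angle of a generator connected to an infinite bus obeys
\[
\frac{d\delta}{dt}=p(\Omega t)-\sin\delta-\xi\sin2\delta ,
\]
where $p$ is the input power and $\xi$ measures the reluctance torque.
Let $g=-\sin\delta-\xi\sin2\delta$.
For $\xi=0$ we have $g'''+g'=0$, so $g$ is not flexible.
For $\xi\neq0$, every nontrivial combination of $g'$ with $g''$ or $g'''$ is a nonzero trigonometric polynomial of mean zero, so $g$ is flexible.
Hence, for every $\xi\neq0$ and any two rationally independent frequencies, some smooth input power produces infinitely many stable synchronous regimes.
Because the tori converge uniformly, infinitely many of them remain distinct modulo $2\pi$.

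\section{Conclusions}
\label{sec:concl}

We examined the finiteness hypothesis in the basin theorem of \cite{SM} for scalar systems with additive forcing.
For an analytic dissipative nonlinearity and two or more frequencies, either the number of ergodic measures is bounded independently of the forcing, or one smooth forcing produces infinitely many attracting tori.
The first three derivatives of the nonlinearity decide between the two cases, whatever the frequencies are.

The forcings are specially constructed, and we make no claim about typical forcings or finite sums of sinusoids.
We obtained analytic forcing only for exponentially Liouville frequencies.
We leave open whether an analytic dissipative system \eqref{eq:sys}, with analytic forcing and Diophantine frequencies, can have infinitely many attractors.

\appendix

\section{Proof of Lemma~\ref{lem:family}}
\label{app:family}

Let $\mathcal S\subset\cJ$ be the closure of the set of jets of piecewise constant paths in $U$.
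It is a semigroup.
By the Lie product formula, it contains $\exp X$ for every $X$ in the convex cone $\mathcal C$ generated by the $V_a$, $a\in U$.
We first prove that $\mathcal S=\cJ$.

Put $\mathcal P=\mathcal S\cap\cN$.
The map $\pi=(c_2,c_3-c_2^2)$ is a homomorphism from $\cN$ to $\bbR^2$, and it sends $\exp(x_2e_2+\dots+x_5e_5)$ to $(x_2,x_3)$.
Its kernel is the commutator subgroup $\mathcal Z=\{v+c_4v^4+c_5v^5\}\cong\bbR^2$.
For each $t\in\bbR$, flexibility gives $X\in\mathcal C$ with $X=te_2+O(v^3)$.
As $\rho\to\infty$,
\[
(K_+D_\rho K_+^{-1})\,\exp(\rho X)\,(K_-D_\rho^{-1}K_-^{-1})\longrightarrow K_+\exp(te_2)K_-^{-1},
\]
and all three factors on the left lie in $\mathcal S$.
So $\pi(\mathcal P)$ contains a whole horizontal line.
Flexibility also gives $X\in\mathcal C$ with zero linear coefficient and any prescribed cubic coefficient.
Hence $\pi(\mathcal P)=\bbR^2$.

Next consider $\mathcal Q=\mathcal P\cap\mathcal Z$.
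Choose $A_\pm,B_\pm\in\mathcal P$ with $\pi(A_\pm)=(\pm1,0)$ and $\pi(B_\pm)=(0,\pm1)$.
Modulo $v^5$, the group $\cN$ is the Heisenberg group.
Thus the two elements $A_\pm^nB_+^nA_\mp^nB_-^n$ of $\mathcal Q$ have fourth coefficients $n^2+O(n)$ and $-n^2+O(n)$, in some order.
So $c_4$ takes both signs on $\mathcal Q$.
For $t\in\bbR$, choose $A,\tilde A\in\mathcal P$ with $\pi(A)=-\pi(\tilde A)=(t,0)$.
Conjugation by $A$ acts on $\mathcal Z$ as the shear $(c_4,c_5)\mapsto(c_4,c_5-2tc_4)$, and
\[
AE^n\tilde A=(AEA^{-1})^n(A\tilde A)\in\mathcal Q\qquad(E\in\mathcal Q,\ n\geq1).
\]
Letting $n\to\infty$, we see that the closed convex cone generated by $\mathcal Q$ is invariant under all these shears.
It is therefore $\bbR^2$, and so is the convex cone itself.

For $x\in\mathcal Q$, write $-x=\sum t_ix_i$ with $t_i\geq0$ and $x_i\in\mathcal Q$.
Choose $n\geq1$ such that each $nt_i$ is close to an integer $n_i\geq0$.
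Then $(n-1)x+\sum n_ix_i\in\mathcal Q$ is close to $-x$.
Since $\mathcal Q$ is closed, it is a group.
Together with $\pi(\mathcal P)=\bbR^2$, this shows that $\mathcal P$ is a group.
A subgroup of a nilpotent group that maps onto the abelianization is the whole group, so $\mathcal P=\cN$.
Rests at $a_\pm$ give every value of $c_1$, and hence $\mathcal S=\cJ$.
Smoothing the jumps of a path on short intervals changes its jets little.
So the jets of smooth paths with prescribed constant values near their ends are also dense.

We now find a path at which the derivative of $\Pi$ is onto.
Let $\Pi_t$ be the jet over $[0,t]$ of a smooth path $a$, and denote the pullback of vector fields by a star.
The derivative in the direction $b$, translated to the identity, is $\int b(t)\,\Pi_t^*\partial_aV_{a(t)}\,dt$.
Also
\[
\frac{d}{dt}\,\Pi_t^*V_{a(t)}=\dot a(t)\,\Pi_t^*\partial_aV_{a(t)}.
\]
If the derivative is not onto for compactly supported smooth $b$, then the curve $\Pi_t^*V_{a(t)}$ lies in an affine hyperplane.
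By linearization, the fields $A^*V_{a_\pm}$, $A\in\cJ$, fill two distinct parallel affine hyperplanes, so six of them are affinely independent.
Using $\mathcal S=\cJ$, steer $\Pi_t$ close to each of the six jets $A$ in turn, and rest briefly at the corresponding point $a_\pm$.
After smoothing, we obtain a path from $a_+$ to $a_+$, constant near its ends, at which the derivative is onto.

Choose $b_1,\dots,b_5$ so that the perturbations of this path parametrize an open set $\mathcal O\subset\cJ$ diffeomorphically.
Append a smooth path from $a_+$ to $a_-$ whose jet lies in the open set $B\mathcal O^{-1}$, and recenter $\lambda$.
This proves the lemma. \qed

\section{Proof of Lemma~\ref{lem:compare}}
\label{app:compare}

Regard the transition map of \eqref{eq:v} along \eqref{eq:join} as a function $\Psi(v,Y,\Delta)$.
For $\Delta=0$ it equals $F_\vartheta(Y+v)-F_\vartheta(Y)$.
The right-hand side of \eqref{eq:v} is $O(s)$ in $C^7$ as a function of $(v,Y,\Delta)$, so $\Psi-v=O(sT)$ in $C^7$.
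By Lemma~\ref{lem:loop}(i) and \eqref{eq:F}, we have $\partial_\lambda Y=O(1)$ and $|\Delta|+|\partial_\lambda\Delta|=O(\eta)$.
Thus replacing $\Delta$ by $0$ changes $\Psi$ and $\partial_\lambda\Psi$ by $O(\eta sT)$ in $C^5$.
With \eqref{eq:F}, this proves \eqref{eq:step}.
It also shows that the $\lambda$-derivative of the error in \eqref{eq:step} obeys the same bound.

From here on, maps are replaced by their jets, and norms are those of $C^1(\cB)$.
Divide $[0,T_{j+1}]$ at the crossing times into at most $L/\eta+2$ intervals.
Let $\tau_n$ be the slow times of the division points, renumbered so as to include both ends, and put $W_n=W(\tau_n)$.
On the $n$-th interval, let $\Psi_n$ be the transition jet of \eqref{eq:v}, and let $\Pi_n$ be that of $dv/d\tau=G(a_L+v)-G(a_L)$.
On a complete interval, \eqref{eq:step} gives
\[
\|\Psi_n-\Pi_n\|\leq C(\eta T^{-2}+\eta^2)\leq C\eta T^{-2}.
\]
On the at most two incomplete intervals, both jets are $\id+O(sT+\eta)=\id+O(T^{-2})$.

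Put $\hat\Psi_n=D_{W_{n+1}}^{-1}\Psi_nD_{W_n}$, and define $\hat\Pi_n$ in the same way.
This multiplies the $i$-th coefficient by $W_n^i/W_{n+1}\leq C$.
Since $L=T$,
\[
\sum_n\|\hat\Psi_n-\hat\Pi_n\|\leq C/T .
\]
The $\hat\Pi_n$ are transition jets of
\[
\frac{dx}{d\tau}=\bigl[G'(a_L(\tau,\lambda))-G'(a_L(\tau,0))\bigr]x+\sum_{i=2}^5\frac{G^{(i)}(a_L(\tau,\lambda))}{i!}W^{i-1}x^i .
\]
By Lemma~\ref{lem:loop}(ii), every coefficient here has norm $O(W)$.
Hence
\[
\sum_n\|\hat\Pi_n-\id\|\leq C\int_0^LW\leq C .
\]

Represent a jet by the matrix of its composition operator on the span of $v,\dots,v^5$, modulo $v^6$.
Matrix-valued $C^1$ functions on $\cB$ form a Banach algebra.
By the last two bounds, all products of consecutive $\hat\Psi_n$, or of consecutive $\hat\Pi_n$, are bounded.
By telescoping, corresponding products differ by $O(1/T)$.
Since $W(0)=W(L)=1/\rho$, the full products are $D_\rho\Xi D_\rho^{-1}$ and $D_\rho\Pi[a_L]D_\rho^{-1}$.

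Finally, the linear coefficient of the product of the $\hat\Psi$'s up to $\tau_n$ is $\omega/(\rho W_n)$.
So $\omega\leq C\rho$ at the division points, and between them $\log\omega$ varies by $O(sT)$. \qed

\section{Proof of Lemma~\ref{lem:smooth}}
\label{app:smooth}

Fix $r\geq1$, and put $M_j=T_{j+1}+\|\gamma_j\|_{C^r}+\|\log w_j\|_{C^r}$.
Call a function that occurs in the step from $j$ to $j+1$ \emph{moderate} if its $C^r$ norm is at most $M_j^A$, where $A$ may depend on $r$ but not on $j$.
Sums, products, and compositions of a bounded number of moderate functions are moderate.
So are their integrals over times up to $T_{j+1}$.

The local coordinates $(\vartheta,t)$ and $(\sigma,t)$ are affine in $\theta$, with coefficients $O(T_{j+1}^2)$.
By \eqref{eq:f} and $w_j\leq1$, the function $f$ and any fixed number of its $y$-derivatives are moderate.
Since $1/2\leq\partial_y\Phi^t_\vartheta\leq2$, the variational equations show that $\Phi$ and $F^{-1}$ are moderate.
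Hence $z(t;\sigma,\lambda)$ and $\log\omega$ are moderate.
Since $\omega/\rho\leq C$, the function $\omega/\rho$ is moderate as well.
So is $\omega(T_{j+1};\sigma,\lambda)$, which is bounded by Lemma~\ref{lem:compare}.

The substitution $v=(\omega/\rho)x$ turns the jet of \eqref{eq:v} into
\[
\dot x=\sum_{i=2}^5\frac{\partial_y^if(z,\theta)}{i!}\Bigl(\frac\omega\rho\Bigr)^{i-1}x^i .
\]
There is no linear term, so the coefficients of its transition jet are finite sums of iterated integrals of moderate functions.
Composing this jet with $D_{\omega(T_{j+1})}$ gives $D_\rho\Xi D_\rho^{-1}$, which is therefore moderate in $(\sigma,\lambda)$.
Its $\lambda$-derivative has a uniformly bounded inverse, so differentiation of \eqref{eq:match} shows that $\lambda(\sigma)$ is moderate.
It follows that $z$, $\gamma_{j+1}$, and $\log w_{j+1}$ are moderate on $\bbT^2$.
Since also $T_{j+2}\leq T_{j+1}^{A_0}$, we obtain
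\[
M_{j+1}\leq M_j^A,\qquad\text{and hence}\qquad\log M_j\leq A^{j-1}\log M_1 .
\]

Each derivative of $w_j$ of order at most $r$ is bounded pointwise by $w_j$ times a fixed power of $M_j$.
The function \eqref{eq:dp} is supported in the window of $\Sigma_j$.
After enlarging $A$, condition (S3) gives
\[
\|p_{j+1}-p_j\|_{C^{r-1}}\leq e^{-c_0T_{j-1}}M_j^A\leq\exp\bigl(-c_0T_1^{30^{j-2}}+A^{j}\log M_1\bigr)\qquad(j\geq2).
\]
The right-hand side is summable in $j$.
Since $r$ is arbitrary, the lemma follows. \qed

\begin{thebibliography}{99}

\bibitem{AO} A.~I. Alonso and R.~Obaya, The structure of the bounded trajectories set of a scalar convex differential equation, \emph{Proc. Roy. Soc. Edinburgh Sect. A} 133 (2003), 237--263.

\bibitem{AC} Ll.~Alsed\`a and S.~Costa, Coexistence of uncountably many attracting sets for skew-products on the cylinder, arXiv:1209.3249.

\bibitem{AK} D.~V. Anosov and A.~B. Katok, New examples in smooth ergodic theory. Ergodic diffeomorphisms, \emph{Trans. Moscow Math. Soc.} 23 (1970), 1--35.

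\bibitem{AST} M.~Asaoka, K.~Shinohara, and D.~Turaev, Degenerate behavior in non-hyperbolic semigroup actions on the interval: fast growth of periodic points and universal dynamics, \emph{Math. Ann.} 368 (2017), 1277--1309; arXiv:1506.07279.

\bibitem{DNO} J.~Due\~nas, C.~N\'u\~nez, and R.~Obaya, Bifurcation theory of attractors and minimal sets in d-concave nonautonomous scalar ordinary differential equations, \emph{J. Differential Equations} 361 (2023), 138--182.

\bibitem{GST} S.~V. Gonchenko, L.~P. Shil'nikov, and D.~V. Turaev, On models with non-rough Poincar\'e homoclinic curves, \emph{Physica D} 62 (1993), 1--14.

\bibitem{HPS} M.~W. Hirsch, C.~C. Pugh, and M.~Shub, \emph{Invariant Manifolds}, Lecture Notes in Math. 583, Springer, 1977.

\bibitem{Jager} T.~H. J\"ager, Quasiperiodically forced interval maps with negative Schwarzian derivative, \emph{Nonlinearity} 16 (2003), 1239--1255.

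\bibitem{Lawson} J.~D. Lawson, Maximal subsemigroups of Lie groups that are total, \emph{Proc. Edinburgh Math. Soc.} 30 (1987), 479--501.

\bibitem{LN} A.~Lins Neto, On the number of solutions of the equation $dx/dt=\sum_{j=0}^na_j(t)x^j$, $0\leq t\leq1$, for which $x(0)=x(1)$, \emph{Invent. Math.} 59 (1980), 67--76.

\bibitem{MST} I.~Malta, N.~C. Saldanha, and C.~Tomei, Morin singularities and global geometry in a class of ordinary differential operators, \emph{Topol. Methods Nonlinear Anal.} 10 (1997), 137--169; arXiv:0710.1774.

\bibitem{MW} I.~Mezi\'c and S.~Wiggins, A method for visualization of invariant sets of dynamical systems based on the ergodic partition, \emph{Chaos} 9 (1999), 213--218.

\bibitem{Newhouse} S.~E. Newhouse, Diffeomorphisms with infinitely many sinks, \emph{Topology} 13 (1974), 9--18.

\bibitem{Stark} J.~Stark, Invariant graphs for forced systems, \emph{Physica D} 109 (1997), 163--179.

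\bibitem{SM} Y.~Susuki and I.~Mezi\'c, Invariant sets in quasiperiodically forced dynamical systems, \emph{SIAM J. Appl. Dyn. Syst.} 19 (2020), 329--351; arXiv:1808.08340 (whose numbering we follow).

\bibitem{WY} Y.~Wang and J.~You, Examples of discontinuity of Lyapunov exponent in smooth quasiperiodic cocycles, \emph{Duke Math. J.} 162 (2013), 2363--2412.

\bibitem{Young} L.-S. Young, Lyapunov exponents for some quasi-periodic cocycles, \emph{Ergodic Theory Dynam. Systems} 17 (1997), 483--504.

\end{thebibliography}

\end{document}
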